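# Worst-case robustness of regular flow networks under local and global load redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a flow network of $N$ lines in which a failed line hands a fixed fraction $\gamma>0$ of its load to its alive neighbors in a $d$-regular graph, and the rest to all alive lines. A fully informed adversary removes a set of lines at once. The equal load redistribution model is the case $\gamma=0$. We first show that, along a sequence of growing regular graphs, this model predicts the final system size for every attack, all bounded loads and all capacities (up to vanishing errors in size and capacity) if and only if the graphs are quasirandom. We then solve, for equal initial loads, the joint problem of choosing the regular graph and allocating the free space. Let $p$ be the ratio of total free space to total capacity, and $\varphi$ the standard normal density at its $p$-quantile. As $N\to\infty$ and then $d\to\infty$, the best achievable critical attack size is
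$$p-(1+o(1))\big(3\gamma^2(1-p)^2\varphi^2/d\big)^{1/3}.$$
It is attained by equal free spaces on a random regular graph. Unequal loads cannot improve the order $d^{-1/3}$ of the loss.

## I. Introduction

Power grids, road systems and server clusters move a load through components of limited capacity. When a component is lost, its load moves elsewhere and may overload the components that receive it. An operator wants to know how many components an informed adversary must destroy to bring the system down, and how to make that number as large as possible.

Precise answers have mostly come from the *equal load redistribution* model [2], [3], a descendant of the fiber bundle model [4], [5], in which all alive lines share the load of a failed line equally. Gulcu, Chatziafratis, Zhang and Yağan [1] studied targeted attacks in this model. They found optimal attacks in special cases and proved that a load-budgeted version of the problem is NP-hard. Two of their closing questions motivate this paper. Which designs are most robust against targeted attacks? And does the equal redistribution model remain accurate when part of the failed load goes only to neighboring lines?

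We address both questions for regular networks in which a fraction $\gamma>0$ of the failed load is redistributed locally.

- Theorem 1 characterizes the sequences of regular graphs on which the equal redistribution model is asymptotically accurate for every attack, all bounded loads and all capacities. They are exactly the quasirandom sequences.
- Theorem 2 finds the optimal design for equal loads, to second order as $N\to\infty$ and then $d\to\infty$. The optimum is taken over *all* $d$-regular graphs and *all* allocations of a free-space budget. It falls short of the equal redistribution value by an explicit multiple of $(\gamma^2/d)^{1/3}$.
- Theorem 3 shows that a loss of this order remains, in the same limit, when the designer may also choose the loads. We do not determine the constant in that case.

Section II gives the model and Section III reviews earlier work. Section IV states the results, and Sections V–VIII prove them.

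For a function $h$ on the set $V$ of lines, $\langle h\rangle=N^{-1}\sum_v h_v$ and $\|h\|=\langle h^2\rangle^{1/2}$. Its positive and negative parts are $h^+$ and $h^-$. Products and quotients of functions are pointwise. A set $W\subseteq V$ has indicator $1_W$ and density $\mu(W)=|W|/N$.

## II. System Model

The lines are the vertices of a simple $d$-regular graph $G$ on $V=\{1,\dots,N\}$, with $d\ge1$. Line $v$ has initial load $L_v\ge0$, free space $S_v\ge0$ and capacity $C_v=L_v+S_v$.

In round 0 the attack set $A$ fails. Lines that fail in the same round are removed together. Each divides a fraction $\gamma$ of its current load equally among its alive neighbors, and the rest equally among all alive lines. If it has no alive neighbor, its whole load goes equally to all alive lines. Lines whose load now exceeds their capacity fail in the next round. Failures after round 0 are *secondary*. This is the mixed model of [1], [6]–[8], with the convention of [9] for lines without alive neighbors.

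Let $n_\infty(A;S)$ be the final number of alive lines, and $n^{\rm eq}_\infty(A;S)$ its value when $\gamma=0$. The *critical attack size* is
$$p^\star=\min\{\mu(A):n_\infty(A;S)=0\}.$$
Put $p=\langle S\rangle/\langle C\rangle$ and $q=1-p$. Except in Theorem 1(ii) and its proof, we scale so that $\langle L\rangle=1$. Then $\langle C\rangle=1/q$ and $\langle S\rangle=p/q$. The *uniform design* has $L\equiv1$ and $S\equiv p/q$. A system is *$\delta$-safe* if $p^\star>p-\delta$.

Let $P$ be the adjacency matrix divided by $d$, and let $Qh=\gamma Ph+(1-\gamma)\langle h\rangle$. Both matrices are symmetric and stochastic, with entries at most $1/d$. Let $\lambda$ be the norm of $P$ on functions of mean zero. The *discrepancy* of $G$ is
$$\Delta=\max_{|h|\le1}\big\langle|Ph-\langle h\rangle|\big\rangle\le\lambda .$$
A sequence of graphs is *quasirandom* if $\Delta\to0$; compare [13].

## III. Relevant Work

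For $\gamma=0$ and random attacks, Zhang and Yağan [2] proved that the critical attack size is at most $\mathbb E[S]/\mathbb E[C]$ in the large-system limit, with equality for equal free spaces. Ozel, Sinopoli and Yağan extended the optimality of equal free spaces to partial redistribution [7] and, under further assumptions, to the max-load attack [8].

For $\gamma>0$, the evidence in [1], [6]–[8] is numerical. Irsoy, Akoglu and Yağan [9] learn allocations for a given network under local redistribution and random failures. They note that no optimal allocation is known, and leave targeted attacks aside. We know of no earlier optimality theorem for $\gamma>0$.

Smallest contagious sets in threshold models have been studied on expanders [11] and, by the cavity method, on random regular graphs [10]. Those processes are monotone and have no conserved load. Theorem 2(a) has no analogue for them, since disjoint cliques with threshold $\theta d$ need a seed fraction $\theta-O(1/d)$.

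Our attack draws on the random ordering argument of [12] and on rounding by neighborhood counts, as used for large cuts in [14]. We also use Maurey's sampling method [17] and standard probabilistic inequalities [15], [16].

## IV. Main Results and Insights

### A. Results

**Theorem 1.** *Fix $\gamma\in(0,1]$. For a sequence of regular graphs with $N\to\infty$, the following are equivalent.*

*(i) $\Delta\to0$.*

*(ii) For each $\epsilon>0$, all but finitely many of the graphs satisfy*
$$n_\infty(A;S)\le n_\infty^{\rm eq}(A;S+\epsilon)+\epsilon N,\qquad n^{\rm eq}_\infty(A;S)\le n_\infty(A;S+\epsilon)+\epsilon N$$
*for all loads in $[0,1]$, all free spaces $S$ and all attacks $A$.*

*(iii) For some $p\in(0,1/2)$, the uniform design has $p^\star\to p$.*

The restriction $p<1/2$ cannot be dropped. The graph $K_{n,n}$ has $\Delta=1$, yet at $p=1/2$ it withstands every attack on $k_1$ and $k_2$ lines of its two sides with $k_1+k_2\le n$. Indeed, a survivor on the second side has $k_1/(n-k_2)\le1$, and symmetrically for the first.

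Let $\Phi$ be the standard normal distribution function, and define
$$z=\Phi^{-1}(q),\qquad\varphi=\Phi'(z),\qquad\delta_d=\Big(\frac{3\gamma^2q^2\varphi^2}{d}\Big)^{1/3}.$$
For example, $\delta_d\approx0.49\,d^{-1/3}$ when $p=1/2$ and $\gamma=1$.

**Theorem 2.** *Fix $p\in(0,1)$, $\gamma\in(0,1]$ and $\epsilon>0$, and let $d$ be sufficiently large.*

*(a) For $N\ge N_0(d)$, every system with equal loads, on any $d$-regular graph and with any allocation of the free space, has $p^\star\le p-(1-\epsilon)\delta_d$.*

*(b) Take the uniform design on a uniformly random $d$-regular graph. With probability tending to one as $N\to\infty$, every attack with $\mu(A)\le p-(1+\epsilon)\delta_d$ causes fewer than $(1+\epsilon)\delta_dN$ secondary failures. In particular, $p^\star>p-(1+\epsilon)\delta_d$.*

**Theorem 3.** *For each $p\in(0,1)$ there is $c(p)>0$ with the following property. For fixed $\gamma\in(0,1]$, large $d$ and $N\ge N_0(d)$, every system on a $d$-regular graph, with arbitrary loads and free spaces, has $p^\star\le p-c(p)(\gamma^2/d)^{1/3}$.*

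### B. Observations used throughout

*a) Conservation.* Suppose the system survives $A$, with set $F$ of secondary failures. The survivors hold the entire load, so
$$\langle1_FC\rangle\le\langle1_{A^c}C\rangle-\langle L\rangle.\tag{1}$$
Attacking the lines of largest capacity therefore gives $p^\star\le p+1/N$.

*b) A lower bound on shares.* Suppose that at most a fraction $\theta$ of the neighbors of $u$, and of all lines, lie outside $A$. If $u$ fails while carrying load $\tilde L_u$, then each final survivor $v$ receives from it at least
$$\tilde L_u\,Q(u,v)/\theta.\tag{2}$$

*c) Stable sets.* For nonempty $W$, let $y(W)=\sum_{u\notin W}L_u/|W|$. This does not increase as $W$ grows. When $\gamma=0$, it is the extra load per line if $W$ is the alive set. Call $W\subseteq A^c$ *stable* if $S_v\ge y(W)$ on $W$. When $\gamma=0$, every stable set survives, and the set of survivors is stable or empty.

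### C. Why the exponent is 1/3

The following argument is informal. After an attack of size $p-\delta$, a typical margin is of order $\delta$, and about $\delta N$ further failures are fatal. The adversary marks $\delta N$ *targets* and attacks the lines with unusually many marked neighbors. This raises the fraction of attacked neighbors of a target by about $(\delta d)^{-1/2}$. The targets fail if $\gamma(\delta d)^{-1/2}\gtrsim\delta$.

A proof for all designs must overcome three obstacles. Short cycles can make loads fluctuate on the scale $\delta$. The designer can starve a few lines to strengthen the rest. Finally, the secondary load depends on which lines were marked.

## V. When Equal Redistribution Is Accurate

We prove (i)$\Rightarrow$(ii)$\Rightarrow$(iii) of Theorem 1. Here $o(1)$ refers to $\Delta\to0$, uniformly over systems and attacks.

**Lemma 1.** *If $0\le f_0\le f_1\le\dots\le f_n\le1$, then $\big\langle\max_t|Pf_t-\langle f_t\rangle|\big\rangle\le2\sqrt\Delta$.*

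**Proof.** Join $0,f_0,\dots,f_n,1$ by segments. Let $m=\lceil\Delta^{-1/2}\rceil$, and let $g_j$ be the point of this path with mean $j/m$. Each $f_t$ lies between two consecutive $g_j$. So the maximum is at most $1/m+\sum_{j=1}^{m-1}|Pg_j-\langle g_j\rangle|$, whose mean is at most $1/m+(m-1)\Delta$. ∎

Let $V_t$ be the set of lines alive after the failures of round $t$. Fix $\nu>0$, and call $t$ *early* if $\mu(V_t)\ge\nu$.

**Lemma 2.** *For every cascade with loads in $[0,1]$, there is a set $W_0$ of density $o(1)$ such that, after every early round $t$, each line of $V_t\setminus W_0$ carries extra load $y(V_t)+o(1)$.*

**Proof.** Let $B$ be the set of $u$ with $|(P1_{V_t})_u-\mu(V_t)|>\Delta^{1/4}$ for some $t$. By Lemma 1, $\mu(B)=o(1)$. Put $\Lambda=2+2/\nu$. When $u$ fails in an early round with load $\tilde L_u$, call $\min(\tilde L_u,\Lambda)1_{B^c}(u)$ the *regular* part of the released load, and call the rest *irregular*.

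If $u$ fails in round $t'\le t$, let $f_t(u)$ be its regular part divided by $\mu(V_{t'})$. Otherwise let $f_t(u)=0$. These functions increase with $t$ and are at most $\Lambda/\nu$. A line $v\in V_t$ has received regular load $(1+o(1))(Qf_t)_v$. By Lemma 1, this is within $e_v$ of $\langle f_t\rangle$ for all early $t$, where $\langle e\rangle=o(1)$. Conservation gives $\nu\langle f_t\rangle\le1+\langle e\rangle\le2$.

Let $i_v(t)$ be the irregular load received by $v$ up to round $t$. A line failing in an early round has $\tilde L_u\le\Lambda-1+e_u+i_u$. It therefore releases irregular load at most $(i_u-1)^++e_u+\Lambda1_B(u)$. The total irregular load received equals the total released, so at every early $t$,
$$\sum_{v\in V_t}i_v(t)+\sum_{u\notin V_t}\min(i_u(t),1)\le N\langle e\rangle+\Lambda|B|=o(N).\tag{3}$$
Apply (3) at the last early round. Outside a set $W_0$ of density $o(1)$, we get $e_v+i_v(t)=o(1)$ for all early $t$. Finally, the extra loads on $V_t$ have average $y(V_t)$, so (3) also gives $\langle f_t\rangle=y(V_t)+o(1)$. ∎

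**Proof of (i)$\Rightarrow$(ii).** Take $\nu=\epsilon/2$. For the first inequality we may assume that the survivor set $W$ in the network has density at least $\epsilon$. By Lemma 2, every line of $W\setminus W_0$ has
$$S_v\ge y(W)-o(1)=y(W\setminus W_0)-o(1).$$
So $W\setminus W_0$ is stable for $S+\epsilon$.

For the second, let $W$ be the survivor set for $\gamma=0$ and free spaces $S$, again of density at least $\epsilon$. Apply Lemma 2 to the network cascade with free spaces $S+\epsilon$. If $V_t\supseteq W\setminus W_0$, then $t$ is early and $y(V_t)\le y(W)+o(1)$. Hence no line of $W\setminus W_0$ fails in the next round. By induction all these lines survive. ∎

**Proof of (ii)$\Rightarrow$(iii).** Given $\alpha<p$, choose $0<\epsilon<\min\{q,\ p/q-\alpha/(1-\alpha)\}$. If $\mu(A)\le\alpha$, then $n_\infty^{\rm eq}(A;S-\epsilon)=N-|A|>\epsilon N$, so $n_\infty(A;S)>0$. Combine this with $p^\star\le p+1/N$. ∎

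## VI. Attacks on an Arbitrary Regular Network

### A. Fractional attacks

Fix $b>0$. A *profile* is a function $a:V\to[0,1-b]$. In this section $K$ denotes constants depending only on $p$ and $b$. Put $\tau=d^{-2/5}$ and $L'=\min(L,2/q)$, and define
$$x(a)=\gamma P\Big(\frac{L'a}{1-Pa}\Big)+(1-\gamma)\frac{\langle L'a\rangle}{1-\langle a\rangle}.$$
This is the fractional version of the load received in round 0. Directly from the definition, $0\le x(a)\le K$ and
$$\langle(1-a)x(a)\rangle=\langle L'a\rangle,\tag{4}$$
$$x(a)-x(a')\ge\gamma P\Big(\frac{L'(a-a')}{1-Pa'}\Big)\quad\text{if }a\ge a',\tag{5}$$
$$|x(a)-x(a')|\le K(P+P^2)|a-a'|+K\langle|a-a'|\rangle.\tag{6}$$
The next two lemmas hold for large $d$ and every $N$.

**Lemma 3 (rounding).** *For every profile $a$ and every $R\subseteq V$, there is an attack $A\subseteq\{a>0\}$ such that*

- *$|P1_A-Pa|\le\tau$ everywhere, and hence $|\mu(A)-\langle a\rangle|\le\tau$;*
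- *$\mu(R\setminus A)\ge b\,\mu(R)-\tau$;*
- *each $v\notin A$ receives at least $x_v(a)-\tau$ in round 0.*

**Proof.** Include each $u$ independently with probability $a_u$. For each $v$ and each $g\in\{1,\,1_R,\,L',\,L'/(1-Pa)\}$, consider the event $|(P((1_A-a)g))_v|>d^{-0.45}$. By Hoeffding's inequality it has probability at most $2\exp(-d^{0.1}/K)$. It shares variables with at most $4d^2$ other such events. By the Lovász local lemma, some $A$ avoids them all.

Averaging over $v$ gives $|\langle(1_A-a)g\rangle|\le d^{-0.45}$ as well. Every line has an unattacked neighbor, so the load received by $v\notin A$ is at least the formula for $x_v$ evaluated at $1_A$. This is within $Kd^{-0.45}\le\tau$ of $x_v(a)$. ∎

Let $\tau\le\delta\le p/8$. Call a profile *feasible* if $p-3\delta\le\langle a\rangle\le p-\delta-\tau$. Its *margin* is $r(a)=C-L'-x(a)$.

**Lemma 4 (rigidity).** *A $\delta$-safe system has $\langle|C-1/q|\rangle\le K\delta$. If $a$ is feasible, then every attack given by Lemma 3 causes at most $K\delta N$ secondary failures, and*
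$$\mu\{r(a)<-\tau\}\le K\delta,\qquad\langle|r(a)|\rangle\le K\delta.$$
*For equal loads it follows that $\langle|x(a)-p/q|\rangle\le K\delta$.*

**Proof.** Put $h=C-1/q$. Let $A$ consist of the $\lfloor(p-\delta)N\rfloor$ lines of largest capacity, and let $\alpha=\mu(A)$. By (1), $\langle1_Ah\rangle\le2\delta/q$. Among $[0,1]$-valued functions of mean $\alpha$, the function $1_A$ has the largest inner product with $h$. Comparing it with
$$\alpha+\min(\alpha,1-\alpha)\big(1_{\{h>0\}}-\mu\{h>0\}\big)$$
gives $\langle|h|\rangle=2\langle h^+\rangle\le K\delta$. In particular $\langle L'\rangle\ge1-K\delta$.

A rounding of a feasible profile has density in $[p-4\delta,p-\delta]$, so the system survives it. By (1), $\langle1_FC\rangle\le K\delta$, and hence $\mu(F)\le K\delta$.

Now round with $R=\{r(a)<-\tau\}$. Every line of $R\setminus A$ fails, so $\mu(R)\le K\delta$. Since $r(a)\ge-K$, we get $\langle r(a)^-\rangle\le K\delta$. By (4),
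$$\langle(1-a)r(a)\rangle=\langle(1-a)C\rangle-\langle L'\rangle\le K\delta.$$
As $1-a\ge b$, this bounds $\langle r(a)^+\rangle$ too. ∎

### B. Proof of Theorem 1, (iii)⇒(i)

Suppose that $\Delta\ge\Delta_0>0$ along a subsequence. We may assume that $d$ is constant or tends to infinity. By (iii), for each fixed $\delta>0$ the uniform design is eventually $\delta$-safe.

Suppose $d$ is constant. Attack each line independently with probability $p-2\delta$. By Chebyshev's inequality, with high probability $\mu(A)\in[p-3\delta,p-\delta]$ and at least $q(p-2\delta)^dN/2$ unattacked lines have only attacked neighbors. Each of these receives at least
$$\gamma+(1-\gamma)\frac{p-3\delta}{q+3\delta}.$$
For small $\delta$ this exceeds $p/q$, because $p/q<1$, and there are more than $3\delta N$ such lines. This contradicts (1).

Suppose $d\to\infty$. Choose $g$ with $|g|\le2$, $\langle g\rangle=0$ and $\langle|Pg|\rangle\ge\Delta_0$. Since $p<q$, the function $h=(qI+pP)^{-1}g$ exists, has mean zero, and satisfies $|h|\le2/(q-p)$. For small $t$ and $\delta=t^2$, the profile $a=p-2\delta+th$ is eventually feasible, and
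$$x(a)=p/q+\gamma t\,Pg/q^2+O(t^2).$$
Lemma 4 gives $\gamma t\Delta_0\le Kt^2$, which is false for small $t$. ∎

### C. The labeled attack

From now on, asymptotic notation refers to $d\to\infty$ with $N\ge N_0(d)$, uniformly over systems. Fix $\rho\in(0,1)$ and set
$$f(s)=\rho p+(1-\rho)\,\Phi\Big(\frac{s-z\sqrt{1+\rho^2}}{\rho}\Big).$$
This function is increasing, has bounded first and second derivatives, and takes values in $[\rho p,1-\rho q]$. Under the standard normal law, $f$ has mean $p$ and $f'$ has mean $\varphi_\rho=(1-\rho)\varphi/\sqrt{1+\rho^2}$.

Let $\eta=\Theta(d^{-1/3})$. Give the lines independent labels $w_v$, uniform on $(0,1]$ with probability $\eta$ and zero otherwise. The *targets* are $T=\{w>0\}$. Define the scores
$$Z_u=\omega\sum_{v\sim u}(w_v-\eta/2),\qquad\omega=(d\operatorname{Var}w_v)^{-1/2}=(1+o(1))\sqrt{3/(\eta d)}.$$
They have a common law, which tends to the standard normal because $\omega\to0$. Given deterministic sets $U,H\subseteq V$ and a number $\alpha=p+o(1)$, put
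$$a_u=1_{(T\cup H)^c}(u)\Big(\frac{\alpha}{1-\eta}+1_U(u)\big(f(Z_u)-\mathbb Ef(Z_u)\big)\Big).\tag{7}$$
This is a profile with $b=\rho q/2$. Since $Z_u$ does not depend on $w_u$, we have $\mathbb Ea=\alpha1_{H^c}$. The variance of $\langle a\rangle$ is $O(d^2/N)$.

Write $x=x(a)$. A superscript $(v)$ means that a quantity is evaluated with $w_v$ set to zero. For $v\in T$,
$$x_v\ge x_v^{(v)}+\gamma\omega w_v\Gamma_v^{(v)}-O(\omega^2),\qquad\Gamma=P\Big(\frac{L'\,1_{U\setminus(T\cup H)}\,f'(Z)}{1-Pa}\Big).\tag{8}$$
To see this, pass from $a^{(v)}$ to $a$ in two steps. First raise the entries at the neighbors of $v$, using (5) and Taylor's theorem. Then set the entry at $v$ to zero, which by (6) costs $O(1/d)$.

### D. Proof of Theorem 3

Suppose the system is $\delta$-safe with $\delta=c(\gamma^2/d)^{1/3}$. Use (7) with $\rho=1/2$, $U=V$, $H=\emptyset$, $\alpha=p-2\delta$ and $\eta=\kappa\delta$, where $\kappa$ and $c$ are chosen below. The profile is feasible with probability tending to one as $N\to\infty$. Let $K_1$ be the constant in Lemma 4.

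Choose $v$ uniformly at random. Then $0\le\Gamma_v\le K$ and $\mathbb E\Gamma_v\ge\varphi_\rho-o(1)$. So $\mathbb P[\Gamma_v\ge c_1]\ge2c_2$, for positive constants depending only on $p$. Put $K_2=2K_1/c_2$. By Lemma 4 and Markov's inequality, $\mathbb P[r_v(a)>K_2\delta]\le c_2/2+o(1)$. Since $w_v=0$ with probability $1-o(1)$, the event
$$\Gamma^{(v)}_v\ge c_1,\qquad r_v(a^{(v)})\le K_2\delta$$
has probability at least $c_2$. It is independent of $w_v$.

Suppose this event occurs and $w_v\ge1/2$. Since $\gamma\omega\ge\delta/\sqrt{\kappa c^3}$, (8) gives
$$r_v(a)\le\Big(K_2-\frac{c_1}{2\sqrt{\kappa c^3}}+o(1)\Big)\delta.$$
Take $\kappa=4K_1/c_2$, and then take $c$ so small that the right side is below $-\delta$. Then $\mathbb P[r_v(a)<-\tau]\ge c_2\eta/2=2K_1\delta$, contradicting Lemma 4. ∎

## VII. The Sharp Attack for Equal Loads

We prove Theorem 2(a). Let $L\equiv1$. Fix $\rho,\epsilon_0\in(0,1/2)$ and put
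$$\eta=\big(3\gamma^2q^2\varphi_\rho^2/d\big)^{1/3},\qquad\delta=(1-\epsilon_0)\eta,\qquad\beta=\eta/q^2 .$$
With this choice, $\gamma\omega\varphi_\rho/q=(1+o(1))\beta$. We assume that the system is $\delta$-safe and derive a contradiction. This suffices, because $\varphi_\rho\to\varphi$ as $\rho\to0$.

We will use a further small constant $\varepsilon>0$. Constants $K$ may now depend on $p,\gamma,\rho$, but not on $\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$. Note that $\tau=o(\delta)$.

### A. What safety implies about the graph

Let $\sigma_v=(d\,P^4(v,v))^{1/2}$. This quantity measures the number of closed walks of length four at $v$.

**Lemma 5.** *We have $\langle\sigma\rangle\le K\delta\sqrt{\log d}$. Moreover, every set $H$ satisfies $\langle1_HP1_H\rangle\le K(\delta+\mu(H)^2)$.*

**Proof.** Put $t=\min(p,q)/2$. Let $\xi$ have independent standard normal entries, let $Y=\sqrt d\,P\xi$, and take $a=p-2\delta+t\tanh Y$. This profile is feasible with probability tending to one as $N\to\infty$, so $\mathbb E\langle|x(a)-p/q|\rangle\le K\delta$.

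The variable $Y^*_v=\sqrt d\,(P^2\xi)_v/\sigma_v$ is standard normal, and $\operatorname{Cov}(Y_u,Y_v^*)=dP^3(u,v)/\sigma_v\ge0$. By (5), $\partial x_v/\partial a_u\ge\gamma P(v,u)$. Gaussian integration by parts therefore gives
$$\mathbb E\big[(x_v(a)-p/q)Y_v^*\big]\ge\frac1K\sum_uP(v,u)\frac{dP^3(u,v)}{\sigma_v}=\frac{\sigma_v}{K}.$$
Splitting at $|Y_v^*|=\sqrt{2\log d}$ bounds the left side by $\sqrt{2\log d}\;\mathbb E|x_v(a)-p/q|+K/d$. Averaging over $v$ proves the first claim.

For the second, let $h=\mu(H)$ and $a=p-2\delta+t(1_H-h)$. Comparing with the constant profile $p-2\delta-th$ in (5) gives
$$x(a)\ge p/q-K(\delta+h)+\gamma tP1_H.$$
Multiply by $1_H$, average, and apply Lemma 4. ∎

We can now choose the sets in (7). Let $U=\{\sigma\le\delta^{0.9}\}$, so that $\mu(U)=1-o(1)$.

To build $H$, start with the lines having $S_v<p/q-\varepsilon$. By Lemma 4 their density is at most $K\delta/\varepsilon$. Repeatedly add one line with at least $\varepsilon d$ neighbors in the current set. Once the current density $h$ is at least twice the initial one, Lemma 5 gives $\varepsilon h/2\le K(\delta+h^2)$. This fails when $h$ reaches a large constant multiple of $\delta/\varepsilon$. So the process stops, with
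$$h:=\mu(H)=O(\delta),\qquad S_v\ge p/q-\varepsilon\ \text{ and }\ (P1_H)_v<\varepsilon\ \text{ for }v\notin H.\tag{9}$$
Set $\alpha=(p-\delta-2\tau)/(1-h)$, $\bar a=\mathbb Ea=\alpha1_{H^c}$ and $\bar x=x(\bar a)$.

### B. The load received in round 0

**Lemma 6.** *There is a partition of $V$ into $\ell=\lceil\delta^{-0.3}\rceil$ classes with the following property. Let $\hat x_v$ be the conditional mean of $x_v$ given the labels outside the class of $v$. With probability $1-o(1)$:*

1. *$a$ is feasible, $\mu(T)\le2\eta$ and $\mu(T\cap H)=o(\delta)$;*
2. *$\|x-\bar x\|$, $\|Pa-P\bar a\|$ and $\|Q1_T\|$ are $o(\sqrt\delta)$;*
3. *$\langle1_{H^c}(x-\bar x)\rangle\ge-o(\delta)$;*
4. *$\|x-\hat x\|=o(\delta)$;*
5. *$\langle1_T(\hat x+\beta w-x)^+\rangle=o(\delta^2)$.*

**Proof.** Part 1 follows from Chebyshev's inequality. For parts 2, 4 and 5 we bound expectations and apply Markov's inequality.

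Let $I_j(\Psi)$ be the mean square change of $\Psi$ when $w_j$ is resampled. Resampling changes nothing with probability at least $1-2\eta$. Otherwise it changes both $a$ and $1_Uf'(Z)$ by at most $K\zeta_j$, where
$$\zeta_j=\omega d\,1_UP1_{\{j\}}+1_{\{j\}}.$$
The squared entries of the matrix $P\operatorname{diag}(1_U)P$ sum to
$$\sum_{u,u'\in U}P^2(u,u')^2\le\sum_{u\in U}P^4(u,u)\le N\delta^{1.8}/d.$$
Hence $\sum_j\|P^2\zeta_j\|^2\le\sum_j\|P\zeta_j\|^2\le2\omega^2d\,\delta^{1.8}+2/d$. Also $\sum_j\langle\zeta_j\rangle^2=O(d^2/N)$ and $\eta\omega^2d=O(1)$. With (6), this gives
$$\frac1N\sum_{v,j}I_j(\Psi_v)=O(\delta^{1.8})\quad\text{for }\Psi\in\{x,\ Pa,\ P(1_Uf'(Z))\}.\tag{10}$$

*Part 2.* By (10) and the Efron–Stein inequality, $\mathbb E\|\Psi-\mathbb E\Psi\|^2=O(\delta^{1.8})$ for each of these $\Psi$. The numerators in $x(a)$ are linear in $a$, so
$$|\mathbb Ex-\bar x|\le KP\,\mathbb E|Pa-P\bar a|+K\,\mathbb E|\langle a-\bar a\rangle|.$$
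Thus $\mathbb E\|x-\bar x\|^2=O(\delta^{1.8})$. Finally, $\mathbb E\|Q1_T\|^2\le\eta^2+\eta/d$.

*Part 3.* Let $u\sim u'$. Setting $w_{u'}=0$ inside $Z_u$ and $w_u=0$ inside $Z_{u'}$ changes $\operatorname{Cov}(a_u,a_{u'})$ by $O(\eta\omega)=O(\delta^2)$. After this change, the indicators of $u\notin T$ and $u'\notin T$ are independent of everything else, and the remaining factors increase with the labels. Harris's inequality gives $\operatorname{Cov}(a_u,a_{u'})\ge-O(\delta^2)$. By convexity,
$$\frac{a_u}{1-(Pa)_u}\ge\frac{a_u}{1-(P\bar a)_u}+\frac{a_u\,(Pa-P\bar a)_u}{(1-(P\bar a)_u)^2}.$$
Take expectations, and use Jensen's inequality for the global term. This gives $\mathbb Ex\ge\bar x-O(\delta^2)$. The variance of $\langle1_{H^c}x\rangle$ is $O(d^2/N)$, so part 3 follows.

*Part 4.* The conditional Efron–Stein inequality bounds $\mathbb E(x_v-\hat x_v)^2$ by the sum of $I_j(x_v)$ over the class of $v$. We have $I_v(x_v)=O(\eta\omega^2)=O(\delta^3)$. In a uniformly random partition, each $j\ne v$ joins the class of $v$ with probability $1/\ell$. By (10), some partition therefore has $\mathbb E\|x-\hat x\|^2=O(\delta^{2.1})$. Fix it.

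*Part 5.* The variance bounds above, with $\mu(U)=1-o(1)$ and $\mathbb E\mu(T\cup H)=o(1)$, give $\mathbb E\langle|\gamma\omega\Gamma-\beta|\rangle=o(\delta)$. The variables $x_v^{(v)}$, $\Gamma_v^{(v)}$ and $\hat x_v$ do not depend on $w_v$. So (8) yields
$$\mathbb E\big[1_T(v)(\hat x_v+\beta w_v-x_v)^+\big]\le\eta\Big(\mathbb E|x_v^{(v)}-\hat x_v|+\mathbb E|\gamma\omega\Gamma_v^{(v)}-\beta|+O(\delta^2)\Big).$$
Every nonnegative $\Psi$ satisfies $\mathbb E\Psi^{(v)}\le\mathbb E\Psi/(1-\eta)$. The average of the right side over $v$ is therefore $o(\delta^2)$. ∎

### C. The secondary load cannot avoid the targets

The next lemma holds for all $M$ at once, so $M$ may depend on the labels.

**Lemma 7.** *With probability $1-o(1)$, for every $M:V\to[0,q^{-2}]$ supported on $T\cup H$, the function $r=S-x-QM$ satisfies*
$$\mu\{v\in T:r_v<-\tau\}\ge\eta\big\langle(1-r^+/\beta)^+\big\rangle-o(\delta).$$

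**Proof.** Put $\pi=\delta^{3/4}$. Let $\mathcal N$ consist of the functions $q^{-2}\pi^{-1}1_W$ with $\mu(W)\le\delta^{1.7}$. This family is deterministic, and $|\mathcal N|\le\exp(\delta^{1.6}N)$.

Suppose the conclusions of Lemma 6 hold. Given $M$, form $W$ by including each $u$ independently with probability $\pi q^2M_u$. Let $M'=q^{-2}\pi^{-1}1_W$. Then $\mathbb E\mu(W)=O(\delta^{7/4})$, and each $(QM')_v$ has mean $(QM)_v$ and variance at most $K/(\pi d)=O(\delta^{9/4})$. By Markov's inequality, some $M'\in\mathcal N$ satisfies
$$\langle|QM-QM'|\rangle=o(\delta),\qquad\langle1_T|QM-QM'|\rangle=o(\delta^2).$$
Put $\hat r=S-\hat x-QM'$. By part 4 of Lemma 6, $\langle|r-\hat r|\rangle=o(\delta)$. By part 5, there is a deterministic $\iota=o(\delta)$, with $\iota\ge\tau$, such that
$$r_v\le\hat r_v-\beta w_v+\iota\quad\text{for all but }o(\delta)N\text{ targets}.\tag{11}$$

Now fix $M'\in\mathcal N$ and a class $J$, and condition only on the labels outside $J$. This fixes $\hat r$ on $J$. The events $\{\beta w_v>\hat r_v^++2\iota\}$, for $v\in J$, are independent. Each has probability at most $\eta$ and at least $\eta(1-\hat r_v^+/\beta)^+-2q^2\iota$.

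By Chernoff's bound, their count falls short of its mean by more than $t_J=\delta^{1.1}\sqrt{|J|N/\ell}$ with probability at most
$$\exp\Big(-\frac{t_J^2}{2\eta|J|}\Big)\le\exp(-\delta^{1.5}N/K).$$
This permits a union bound over $\mathcal N$ and the classes. Since $\sum_Jt_J\le\delta^{1.1}N$, with probability $1-o(1)$ every $M'\in\mathcal N$ satisfies
$$\mu\{\beta w>\hat r^++2\iota\}\ge\eta\big\langle(1-\hat r^+/\beta)^+\big\rangle-o(\delta).$$
The lines counted are targets, and those satisfying (11) have $r_v<-\tau$. Replacing $\hat r$ by $r$ on the right costs $o(\delta)$. ∎

### D. Proof of Theorem 2(a)

Fix labels for which the conclusions of Lemmas 6 and 7 hold.

*Step 1: a set of forced failures.* Define
$$H_1=\{u\in H:x_u>S_u+\tau\},\qquad T'=\{u\in T\setminus H:(Pa)_u\ge p-2\varepsilon\}.$$
By (9), $P\bar a\ge p-\varepsilon$ outside $H$. Lemma 6 then gives $\mu(T\setminus T')=o(\delta)$. For $D\subseteq T'$, put
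$$M=\min(1+x-\tau,\,1/q)\,1_{H_1}+\frac{1/q-\varepsilon}{q+3\varepsilon}\,1_D,\qquad r=S-x-QM.$$
Start with $D=\emptyset$. While some $v\in T'\setminus D$ has $r_v<-\tau$, add it to $D$ and update $M$ and $r$. At the end, let $R=\{v\notin H:r_v<-\tau\}$, and let $A$ be the attack that Lemma 3 gives for $a$ and $R$.

The system survives $A$, and $A$ avoids $T\cup H$. Each $u\in H_1$ fails with load at least $1+x_u-\tau$, and (2) applies to it with $\theta=1$. A line of $T'$ that fails has load at least $1/q-\varepsilon$, and (2) applies to it with $\theta=q+3\varepsilon$.

Thus, if all current members of $D$ fail, a final survivor $v$ receives at least $x_v-\tau+(QM)_v$. By induction, every line of $D$ fails, and so does every line of $R\setminus A$. Lemmas 3 and 4 give $\mu(R)\le K\delta$.

*Step 2: the negative margins.* Let $t=p/q$ and $\vartheta=Q1_{H^c}$. Since $P\bar a\le\alpha$ and $\langle\bar a\rangle\le\alpha$,
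$$\bar x\le t\vartheta+O(\delta).\tag{12}$$
By (9) and (12), $r^-\le K\varepsilon+|x-\bar x|+KQ1_T$ outside $H$. Off $R\cup H$ we have $r^-\le\tau$. The Cauchy–Schwarz inequality on $R$ and part 2 of Lemma 6 give
$$\langle1_{H^c}r^-\rangle\le K\varepsilon\delta+o(\delta).\tag{13}$$

*Step 3: starving $H$ does not help the designer.* By (4),
$$(1-\alpha)\langle1_{H^c}\bar x\rangle=p-\delta-2\tau-\langle1_H\bar x\rangle.$$
Also $1-\alpha=q+\delta-ph+o(\delta)$ and $\langle1_{H^c}S\rangle=t-\langle1_HS\rangle$, where $\langle1_HS\rangle=O(\delta)$ by Lemma 4. Combining these,
$$\langle1_{H^c}(S-\bar x)\rangle=\delta/q^2+\big\langle1_H\big((1+t)\bar x-S-t^2\big)\big\rangle+o(\delta).\tag{14}$$
Moreover $\langle1_{H^c}QM\rangle=\langle M\vartheta\rangle$. We claim that each $u\in H$ satisfies
$$(1+t)\bar x_u-S_u-t^2-M_u\vartheta_u\le K|x_u-\bar x_u|+o(1).\tag{15}$$
Let $s=\min(\bar x_u,t\vartheta_u)$. By (12), both $\bar x_u$ and $x_u-\tau$ may be replaced by $s$ within the error allowed in (15).

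If $u\notin H_1$, then $S_u\ge x_u-\tau$. Up to that error, the left side is at most $ts-t^2\le0$.

If $u\in H_1$, use $S_u\ge0$ and $1+s\le1/q$. Up to that error, the left side is at most $(1+t)s-t^2-(1+s)\vartheta_u$. This increases with $s$, and at $s=t\vartheta_u$ it equals
$$t\vartheta_u(1-\vartheta_u)-t^2(1-\vartheta_u)-\vartheta_u.$$
This is nonpositive by the arithmetic–geometric mean inequality, which proves (15).

The right side of (15), multiplied by $1_H$ and averaged, is $o(\delta)$ by Cauchy–Schwarz. On $D$ we have $\vartheta\ge1-\varepsilon$. So (14), (15) and part 3 of Lemma 6 give
$$q^2\langle1_{H^c}r\rangle\le\delta-(1-K\varepsilon)\mu(D)+o(\delta).\tag{16}$$

*Step 4: the contradiction.* The set $D$ contains every line of $T'$ with $r_v<-\tau$. By Lemma 7, (13) and (16),
$$\mu(D)\ge\eta-q^2\langle1_{H^c}r^+\rangle-o(\delta)\ge\eta-\delta+(1-K\varepsilon)\mu(D)-K\varepsilon\delta-o(\delta).$$
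Since $\mu(D)\le2\eta$, this says that $\epsilon_0\eta\le K\varepsilon\eta+o(\eta)$. The constant $K$ does not depend on $\varepsilon$, so this is false when $\varepsilon$ is small. ∎

## VIII. Achieving Optimal Robustness

We prove Theorem 2(b). Take the uniform design, with $\delta=(1+\epsilon)\delta_d$ and $m=\lceil\log d\rceil$. Decreasing $\delta$ by at most $m/N$, which only strengthens the claim, we may assume that $\delta N/m$ is an integer.

A *staircase* is a function $w$ that equals $1-j/m$ on disjoint sets $T_j$ of density $\delta/m$, for $j=1,\dots,m$, and vanishes elsewhere.

### A. A long cascade leaves a certificate

**Lemma 8.** *Assume $\lambda=O(d^{-1/2})$. Suppose an attack with $\mu(A)\le p-\delta$ causes at least $\delta N$ secondary failures. Then there are a staircase $w$ and a function $a:V\to[0,1]$ with $\langle a\rangle=p-\delta$ such that*
$$\langle w(Pa-\langle a\rangle)\rangle\ge(1-o(1))\frac{\delta^2}{3\gamma q}.$$

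**Proof.** Let $T$ consist of the first $\delta N$ secondary failures, with ties broken arbitrarily. Split $T$ into consecutive equal blocks $T_1,\dots,T_m$. These define $w$. Choose any $a$ with $1_A\le a\le1$ and mean $p-\delta$.

Put $g=Pa-\langle a\rangle$ and $e=|P1_A-\mu(A)|$. Both have norm at most $\lambda=O(\delta^{3/2})$. By Chebyshev's inequality, the set
$$B=\{e>1/m\}\cup\{P1_T>1/m\}$$
has density $O(m^2\delta^3)$.

For $u,v\in T$, let $\Pi(u,v)$ be the fraction of the load of $u$ that passes to $v$. If it is nonzero, then $u$ fails in an earlier round than $v$, and all failures up to that round lie in $A\cup T$. Hence, for $u\notin B$,
$$\Pi(u,v)\le(1+o(1))\,Q(u,v)/q,\qquad\sum_{v\in T}\Pi(u,v)\le K/m.\tag{17}$$

Let $X_v$ be the load that $v$ receives in round 0, and define
$$Y_v=1+X_v-\frac1q+\frac1q\sum_{u\in T}\Pi(u,v),\qquad v\in T.$$
A line $u\in A\setminus B$ gives $v$ at most $Q(u,v)/(q+\delta)+KP(u,v)e_u$. Also $Q1_A\le p-\delta+\gamma g$. So for $v\in T_j$,
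$$Y_v\le\frac{\gamma g_v-\delta/q}{q+\delta}+\frac{1+o(1)}{q^2}(Q1_{T_1\cup\dots\cup T_j})_v+K(Pe)_v+E_v.\tag{18}$$
Here $E\ge0$ collects the contributions of $B$, and $\langle E\rangle\le K\mu(B)$.

We use the bound $|\langle hQh'\rangle-\langle h\rangle\langle h'\rangle|\le\lambda\|h\|\|h'\|$, which also holds for $P$. With Cauchy–Schwarz and (18), it gives
$$\langle1_TPe\rangle=o(\delta^2),\qquad\langle1_TY^+\rangle=O(\delta^2),\qquad\langle1_{T\cap B}Y^+\rangle=o(\delta^2).\tag{19}$$

A failing line releases more than its capacity, and this surplus may be passed on many times. Let $s_v>0$ be the load of $v\in T$ at failure minus $1/q$. Then
$$s_v=Y_v+\sum_{u\in T}s_u\Pi(u,v),$$
so $s_v\ge Y_v^+$. Summing over $T$ and using (17),
$$\sum_{v\in T}Y_v=\sum_{u\in T}s_u\Big(1-\sum_{v\in T}\Pi(u,v)\Big)\ge(1-K/m)\sum_{u\in T\setminus B}Y_u^+.$$
By (19), $\langle1_TY^-\rangle=o(\delta^2)$. Hence $\langle wY\rangle\ge-o(\delta^2)$.

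Finally, $\langle1_{T_j}Q1_{T_1\cup\dots\cup T_j}\rangle\le j\delta^2/m^2+\lambda\delta$, and $m\lambda\delta=o(\delta^2)$. Multiplying (18) by $w$ and averaging gives
$$\langle wY\rangle\le\frac\gamma q\langle wg\rangle-\frac{\delta^2}{q^2}\cdot\frac1m\sum_{j=1}^m\Big(1-\frac jm\Big)^2+o(\delta^2).$$
The normalized sum tends to $1/3$, which proves the lemma. ∎

### B. Random regular graphs have no such certificate

**Lemma 9.** *With probability tending to one as $N\to\infty$, a random $d$-regular graph satisfies*
$$\langle w(Pa-\langle a\rangle)\rangle\le(\varphi+o(1))\sqrt{\delta/(3d)}$$
*for every staircase $w$ and every $a:V\to[0,1]$ with $\langle a\rangle=p-\delta$.*

**Proof.** Fix $w$. Let $s^2=(\langle w^2\rangle-\langle w\rangle^2)/d=(1+o(1))\delta/(3d)$, and let $\Psi=\langle(Pw-\langle w\rangle-zs)^+\rangle$. For every such $a$,
$$\langle w(Pa-\langle a\rangle)\rangle=\langle a(Pw-\langle w\rangle)\rangle\le\Psi+(p-\delta)zs.\tag{20}$$

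Work in the configuration model [19]. As $N\to\infty$, $(Pw)_u$ is distributed asymptotically as an average of $d$ independent samples from the values of $w$. Since $\delta d\to\infty$, the central limit theorem and the bounded second moment give $\mathbb E\Psi=(\varphi-pz+o(1))s$.

Expose, one at a time, the partners of the at most $\delta Nd$ half-edges on the support of $w$. They determine $\Psi$. Two outcomes of one step are coupled by switching two pairs, which changes $N\Psi$ by at most $4/d$. Azuma's inequality gives
$$\mathbb P\big[\Psi>\mathbb E\Psi+\delta^{1/3}s\big]\le\exp(-\delta^{2/3}N/100).$$
There are at most $(3m/\delta)^{\delta N}=\exp(o(\delta^{2/3})N)$ staircases, so a union bound applies. For fixed $d$, the configuration is simple with probability bounded away from zero [19], and it is then uniform. The claim follows from (20). ∎

**Proof of Theorem 2(b).** By Friedman's theorem [18], for fixed $d\ge3$ and $\epsilon'>0$, a random $d$-regular graph has $d\lambda\le2\sqrt{d-1}+\epsilon'$ with probability tending to one. So Lemmas 8 and 9 both apply. An attack with $\mu(A)\le p-\delta$ and at least $\delta N$ secondary failures would give
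$$\frac{\delta^2}{3\gamma q}\le(1+o(1))\,\varphi\sqrt{\frac{\delta}{3d}}.$$
This means $\delta\le(1+o(1))\delta_d$, which is false for large $d$. ∎

## IX. Conclusion

Among regular networks with bounded loads, the equal redistribution model is asymptotically accurate against all attacks exactly on the quasirandom ones. At large fixed degree, local redistribution lowers the best critical attack size by order $(\gamma^2/d)^{1/3}$. For equal loads we found the constant, and showed that no regular topology and no allocation of free space asymptotically improves on equal free spaces on a random regular graph.

Several questions remain open. We do not know whether unequal loads can improve the constant in Theorem 2. Our bounds say little about the optimum at small degree, and they do not cover irregular graphs, where a few lines could serve as relays. The best allocation on a prescribed network is also unknown. Finally, for $\gamma>0$ the order of removals can matter, so an adversary who attacks in several stages may be stronger than the one studied here.
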